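\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELU}{\ensuremath{\mathcal{ELU}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Nmc}{\mathcal{N}}
\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\Th}{\mn{Th}_\Sigma}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\Opr}{\Omc_T^{\mn{pr}}}
\newcommand{\Exp}{\textsc{ExpTime}}

\title{Building on an Ontology Approximation:\\ From Tractable to Undecidable}
\author{Claude}
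\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete \EL{} approximation of a non-Horn ontology may have to be infinite. We ask whether it can still be reused: how hard is subsumption once finitely many \EL{} axioms are added to it? For every fixed \ALC{} source ontology, it is tractable if the axioms are acyclic definitions of new concept names. In contrast, there is a fixed \ELU{} source for which a single inclusion between concept names makes it undecidable. This holds for the approximation of Haga, Lutz, Marti, and Wolter and for every approximation without auxiliary symbols. For conservative extensions, all approximations behave alike. With the source as part of the input, subsumption is then 2\Exp-complete, and thus strictly harder than with the unapproximated source. We also construct an approximation with auxiliary roles for which the 2\Exp{} bound holds under arbitrary \EL{} extensions.
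\end{abstract}

\section{Introduction}

Ontologies are often built on top of other ontologies. A designer who works in the tractable description logic (DL) \EL{} may want to build on a source ontology $\Omc_S$ written in a non-Horn DL such as \ELU{} or \ALC. The source must then be replaced by an \EL{} ontology $\Omc_T$, preferably one with the same \EL{} consequences. Such complete approximations were studied by \citet{HLMW20}, following work on Horn sources by \citet{BLW19}. They may have to be infinite even for \ELU{} sources, and \citet{HLMW20} give explicit schemes that describe them.

The designer's next step is to add an \EL{} ontology $\Omc_E$ of their own and to reason with the result. In this paper, we ask whether that step is possible: \emph{what is the complexity of subsumption w.r.t.\ $\Omc_T\cup\Omc_E$?} Reuse is a main motivation for approximation, but the question does not seem to have been considered. Infinity is not in itself an obstacle, because $\Omc_T$ is finitely described by $\Omc_S$. As long as nothing is added, one can simply reason with $\Omc_S$. Once axioms are added, this shortcut fails.

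\begin{exmp}\label{ex:intro}
The empty ontology is a complete \EL{} approximation of $\Omc_S=\{A\sq B_1\sqcup B_2\}$. For $\Omc_E=\{B_1\sq B_2\}$, the inclusion $A\sq B_2$ follows from $\Omc_S\cup\Omc_E$, but not from $\emptyset\cup\Omc_E$.
\end{exmp}

We first show that the problem is undecidable, already for a fixed \ELU{} source and a fixed extension $\{P\sq Q\}$ with $P,Q$ concept names. The result holds for all approximations that we call \emph{flat}. They include those without auxiliary symbols and the one that the scheme of \citet{HLMW20} produces for this source.

We then consider \emph{conservative} extensions, which add no subsumptions in the signature of the source. Here the choice of approximation does not matter, and subsumption is decidable. It is, however, 2\Exp-complete, whereas subsumption w.r.t.\ $\Omc_S\cup\Omc_E$ is in \Exp. Thus every way of approximating completely makes reasoning harder in the worst case. Even a fixed source can make the problem \Exp-hard. Tractability for all fixed sources is regained when the extension consists of acyclic definitions of new names.

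Finally, we show that undecidability can be avoided by a different choice of approximation. Our \emph{probing} approximation uses auxiliary roles to observe which inclusions the extension has made true. It admits reasoning in 2\Exp{} under all extensions and never yields a consequence that $\Omc_S\cup\Omc_E$ lacks. By the lower bound above, no approximation scheme has lower worst-case complexity. Table~\ref{tab:results} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
extension & approximation & source fixed & source in the input\\
\midrule
definitional & any & in \textsc{PTime} & \Exp-complete\\
conservative & any & \Exp-complete & 2\Exp-complete\\
arbitrary & flat & undecidable & undecidable\\
arbitrary & probing & in 2\Exp & 2\Exp-complete\\
\bottomrule
\end{tabular}
\caption{Subsumption w.r.t.\ $\Omc_T\cup\Omc_E$. Upper bounds hold for all \ALC{} sources. Lower bounds hold for \ELU{} sources, in the third column for a suitably chosen one.}
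\label{tab:results}
\end{table}

The closest earlier work on reasoning with infinite approximations is by \citet{HLSW21}. They determine the complexity of several approximations of ontology-mediated queries and also observe that approximating can raise the combined complexity. There, the approximated ontology is combined with data and not with further axioms. It is known that ontologies with the same consequences need not be interchangeable once axioms are added \citep{KLWW09}. Import-by-query \citep{CM12} aims to recover the consequences of the union with the \emph{original} ontology through an oracle. \citet{KP17} prove undecidability for networks of finite \EL{} ontologies under a cyclic, model-based import relation, while we use plain union. Our upper bounds build on finite representations of infinite \EL{} theories that were developed for uniform interpolation \citep{LSW12,NR14}.

The appendix contains the proofs.

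\section{Preliminaries}

We use standard DL notation \citep{BHLS17}. \EL{} concepts are built from $\top$ and concept names using $\sqcap$ and $\exists r$. \ELU{} adds $\sqcup$, and \ALC{} further adds $\bot$, $\neg$, and $\forall r$. An ontology is a set of concept inclusions (CIs) $C\sq D$. We write $\mn{sig}(X)$ for the set of concept and role names in $X$, $\mn{sub}(X)$ for the set of its subconcepts, and $\|X\|$ for its size.

Throughout, the \emph{source} $\Omc_S$ is a finite \ALC{} ontology and $\Sigma=\mn{sig}(\Omc_S)$. A \emph{$\Sigma$-concept} is an \EL{} concept over $\Sigma$, and $\Th(\Omc)$ is the set of CIs between $\Sigma$-concepts that follow from $\Omc$.

\begin{defn}[\citealp{HLMW20}]
A possibly infinite \EL{} ontology $\Omc_T$ is an \emph{approximation} of $\Omc_S$ if $\Th(\Omc_T)=\Th(\Omc_S)$.
\end{defn}

In particular, $\Th(\Omc_S)$ is an approximation, and all others entail it. The symbols in $\mn{sig}(\Omc_T)\setminus\Sigma$ are \emph{auxiliary}. We assume that they come from a reserved infinite supply that only approximations use. The remaining symbols outside $\Sigma$ are \emph{new}.

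\begin{defn}
An \emph{extension} is a finite \EL{} ontology $\Omc_E$ without auxiliary symbols. It is \emph{conservative} for $\Omc_T$ if $\Th(\Omc_T\cup\Omc_E)=\Th(\Omc_S)$. It is \emph{definitional} if it is an acyclic set of statements $A\equiv C$ and $A\sq C$ whose left-hand sides are pairwise distinct new concept names.
\end{defn}

A \emph{scheme} is any function, computable or not, that assigns an approximation $\Omc_T$ to each source $\Omc_S$. For a given scheme, \emph{extended subsumption} is the following problem: given $\Omc_S$, an extension $\Omc_E$, and \EL{} concepts $C,D$ without auxiliary symbols, decide whether $\Omc_T\cup\Omc_E\models C\sq D$.

We use three standard tools.

\paragraph{Canonical Models.}
Every \EL{} ontology $\Omc$, finite or not, has a \emph{canonical model}. It has an element $d_C$ for each \EL{} concept $C$, where $d_C$ satisfies $A$ if $\Omc\models C\sq A$ and has an $r$-edge to $d_D$ if $\Omc\models C\sq\exists r.D$. By induction, $d_C$ satisfies an \EL{} concept $D$ iff $\Omc\models C\sq D$.

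\paragraph{Simulations.}
A \emph{simulation} from $\Imc$ to $\Jmc$ is a relation such that, whenever $d$ is related to $e$, every concept name true at $d$ is true at $e$ and, for every $r$, each $r$-successor of $d$ is related to an $r$-successor of $e$. We write $(\Imc,d)\preceq(\Jmc,e)$ if some simulation contains $(d,e)$. In this case, all \EL{} concepts true at $d$ are true at $e$. The converse holds when $\Jmc$ is $\omega$-saturated, and every interpretation has an $\omega$-saturated elementary extension; see for example \citep{LPW11}.

\paragraph{Normal Form.}
A finite \EL{} ontology is in \emph{normal form} if its CIs have the form $A_1\sqcap A_2\sq B$, $\exists r.A\sq B$, or $A\sq\exists r.B$, where $A,A_1,A_2,B$ are concept names or $\top$. We identify $A\sq B$ with $A\sqcap A\sq B$. A normal form is obtained in polynomial time by introducing, for each compound subconcept, a new name that is defined to be equivalent to it. This does not change the models, apart from interpreting the introduced names.

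\section{Arbitrary Extensions}

\paragraph{Flat Approximations.}
An approximation is \emph{flat} if all its auxiliary symbols are concept names and none of them occurs inside an existential restriction on the right-hand side of a CI. Approximations without auxiliary symbols are flat. The approximation $\Omc^\omega_T$ of \citet[Figure~2 and Theorem~2]{HLMW20} uses auxiliary names that stand for disjunctions. By inspection of its four lines, it is flat whenever the \ELU{} source uses disjunction only on right-hand sides and outside existential restrictions.\footnote{We read the side condition of their fourth line as $\mn{depth}(F)\le\mn{depth}(\exists r.G)$, in agreement with their worked example. Flatness does not depend on this.} The source constructed below has this form.

\begin{lemma}\label{lem:flat}
If $\Omc_T$ is a flat approximation of $\Omc_S$ and $\Omc_E$ is an extension, then $\Omc_T\cup\Omc_E$ and $\Th(\Omc_S)\cup\Omc_E$ entail the same CIs without auxiliary symbols.
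\end{lemma}

\begin{theorem}\label{thm:undec}
There are an \ELU{} ontology $\Omc_S$, concept names $P,Q\in\Sigma$, and a $\Sigma$-concept $D$ such that, for every flat approximation $\Omc_T$ of $\Omc_S$, the set of $\Sigma$-concepts $C$ with
\[
\Omc_T\cup\{P\sq Q\}\models C\sq D
\]
is complete for the recursively enumerable (r.e.) sets.
\end{theorem}

\paragraph{The Reduction.}
Let $\Gamma$ be a finite alphabet with distinguished symbols $\#,\Box,h$, and let $f:\Gamma^3\to\Gamma$. A word $w\in\Gamma^*$ determines \emph{rows} $c_0,c_1,\ldots\in\Gamma^\omega$ by
\[
c_0=w\Box^\omega,\qquad c_{k+1}(p)=f(c_k(p-1),c_k(p),c_k(p+1))\quad(p\ge 0),
\]
where $c_k(-1)=\#$. Call $w$ \emph{accepted} if $c_k(0)=h$ for some even $k$. We fix $\Gamma$ and $f$ such that the set of accepted words is r.e.-complete. For this, let the rows be the configurations of a universal Turing machine with a one-way infinite tape that, to accept, moves to the first cell, erases it, and idles there forever.

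For $i\in\{0,1\}$ and $a\in\Gamma$, take a role name $t_{i,a}$ and abbreviate
\[
P_{i,a}=\exists t_{i,a}.P,\qquad Q_{i,a}=\exists t_{i,a}.Q.
\]
The source $\Omc_S$ is shown in Figure~\ref{fig:source}. For $w=w_0\cdots w_{m-1}$, let
\[
C_w=\exists s.(P_{0,w_0}\sqcap\exists r.(P_{0,w_1}\sqcap\cdots\exists r.(P_{0,w_{m-1}}\sqcap\exists r.K)\cdots)).
\]

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.8\textwidth}
\vspace*{-2mm}
\begin{align}
Q_{i,b}\sqcap\exists r.Q_{i,c}&\sq P_{1-i,f(a,b,c)}\sqcup E_{i,a}\label{ci:step}\\
Q_{i,b}\sqcap\exists r.E_{i,b}&\sq E_{i,a}\label{ci:up}\\
\exists s.E_{i,\#}&\sq\exists s.L_{1-i}\label{ci:root}\\
L_i&\sq P_{i,a}\sqcap\exists r.L_i\label{ci:full}\\
K&\sq P_{0,\Box}\sqcap\exists r.K\label{ci:blank}
\end{align}
\end{minipage}}
\caption{The source for Theorem~\ref{thm:undec}, where $i\in\{0,1\}$ and $a,b,c\in\Gamma$.}
\label{fig:source}
\end{figure}

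\begin{lemma}\label{lem:red}
$\Th(\Omc_S)\cup\{P\sq Q\}\models C_w\sq\exists s.P_{0,h}$ iff $w$ is accepted.
\end{lemma}

Informally, a row is an $r$-path below an $s$-edge. The source reads a row written with $Q$ and produces the next row, written with $P$. Either the next row appears on top of the old one, or an error is passed to the root and creates an $L$-path, which matches every row of the required parity. This use of $L$ is adapted from Proposition~2 of \citet{HLMW20}. The approximation retains only what the two cases have in common, namely a separate path that carries the next row and nothing else. The CI $P\sq Q$ makes that path readable, and the process repeats.

Theorem~\ref{thm:def} below shows that membership in $\Th(\Omc_S)$ and in $\Th(\Omc_S\cup\{P\sq Q\})$ can be decided in polynomial time. So extending and then approximating is tractable here, while approximating and then extending is undecidable.

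Theorem~\ref{thm:undec} also limits the use of depth-bounded approximations. Each of its subsumptions follows from $P\sq Q$ and the CIs in $\Th(\Omc_S)$ up to some depth $\ell$. These CIs form, up to equivalence, a finite ontology that is computable from $\ell$. Hence no computable function of $C$ bounds the required depth.

\section{Conservative Extensions}\label{sec:cons}

The extension $\{P\sq Q\}$ changes the meaning of the imported symbols. We now study extensions that do not.

\paragraph{Bridges.}
An extension can hand $\Sigma$-concepts to the approximation, and it can react to $\Sigma$-concepts that the approximation derives. We first separate these two functions. A \emph{$\Sigma$-structure} $\Amc$ is a finite interpretation in which all symbols outside $\Sigma$ are empty. Using a new name $N_a$ for each element $a$, let
\[
\mn{Gen}(\Amc)=\{N_a\sq A\mid a\in A^\Amc\}\cup\{N_a\sq\exists r.N_b\mid(a,b)\in r^\Amc\}.
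\]
A \emph{recognizer} is a finite \EL{} ontology $\Rmc$ over $\Sigma$ and a set of further new concept names, called \emph{states}, in which every right-hand side is a state.

\begin{defn}
Let $a$ be an element of a $\Sigma$-structure $\Amc$ and $Y$ a state of a recognizer $\Rmc$. An ontology $\Omc$ has a \emph{bridge} from $(\Amc,a)$ to $(\Rmc,Y)$ if there are $\Sigma$-concepts $C,D$ with
\[
a\in C^\Amc,\qquad\Omc\models C\sq D,\qquad\Rmc\models D\sq Y.
\]
\end{defn}

\begin{lemma}\label{lem:bridge}
Let $\Omc_T$ be any approximation of $\Omc_S$ and let $\Omc_E=\mn{Gen}(\Amc)\cup\Rmc$. Then $\Omc_E$ is conservative for $\Omc_T$, and $\Omc_T\cup\Omc_E\models N_a\sq Y$ iff $\Omc_S$ has a bridge from $(\Amc,a)$ to $(\Rmc,Y)$.
\end{lemma}

\paragraph{Lower Bounds.}
For $\Omc_S\cup\Omc_E$ to entail $N_a\sq Y$, each model may supply its own concept $D$ that triggers $Y$. A bridge requires one $D$ that works in all models. This allows different models to check different tape cells of one computation described by $D$, as in the hardness proofs for intersections of automata \citep{Koz77,Sei94}.

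\begin{theorem}\label{thm:lower}
For every scheme, extended subsumption with conservative extensions is
\begin{enumerate}
\item 2\Exp-hard for \ELU{} sources, even if $\Omc_E$, $C$, and $D$ are fixed;
\item \Exp-hard for a fixed \ELU{} source that does not depend on the scheme.
\end{enumerate}
\end{theorem}

\paragraph{Upper Bounds.}
We obtain matching upper bounds by showing that bridges can be found, that every extension splits into a structure and a recognizer, and that a conservative extension interacts with the approximation only through bridges.

\begin{lemma}\label{lem:find}
Given a finite \ALC{} ontology $\Omc$ with $\Sigma\subseteq\mn{sig}(\Omc)$, the existence of a bridge from $(\Amc,a)$ to $(\Rmc,Y)$ can be decided in time exponential in a polynomial of $\|\Amc\|+\|\Rmc\|+2^{\|\Omc\|}$.
\end{lemma}

In the next two lemmas, $\Omc$ is a finite \EL{} ontology in normal form and $\Nmc$ consists of $\top$ and the concept names in $\Sigma\cup\mn{sig}(\Omc)$. Points~1 and~2 below are a variant of the grammars for subsumers and subsumees of \citet{NR14}. Point~3 is needed in Section~\ref{sec:probe}.

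\begin{lemma}\label{lem:split}
One can compute in polynomial time a $\Sigma$-structure $\Amc_\Omc$ with domain $\Nmc$, a recognizer $\Rmc_\Omc$ with states $Y_A$ for $A\in\Nmc$, and a finite \EL{} ontology $\Omc^{\mn{sp}}$ such that for all $A\in\Nmc$ and all $\Sigma$-concepts $C$,
\begin{enumerate}
\item $A\in C^{\Amc_\Omc}$ iff $\Omc\models A\sq C$;
\item $\Rmc_\Omc\models C\sq Y_A$ iff $\Omc\models C\sq A$;
\item $\Th(\Omc_S\cup\Omc^{\mn{sp}})=\Th(\Omc_S\cup\Th(\Omc))$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:amalg}
Let $\Tmc$ be a possibly infinite \EL{} ontology with $\mn{sig}(\Tmc)\cap\mn{sig}(\Omc)\subseteq\Sigma$. Assume that
\begin{itemize}
\item[(C1)] $\Tmc\models\Th(\Omc)$, and
\item[(C2)] for all $A,B\in\Nmc$ and $\Sigma$-concepts $C,D$: if $\Omc\models A\sq C$, $\Tmc\models C\sq D$, and $\Omc\models D\sq B$, then $\Omc\models A\sq B$.
\end{itemize}
Then $\Th(\Tmc\cup\Omc)=\Th(\Tmc)$, and for all $A,B\in\Nmc$, $\Tmc\cup\Omc\models A\sq B$ iff $\Omc\models A\sq B$.
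\end{lemma}

This suggests a procedure in the style of \citet{NO79}. To decide $\Omc_T\cup\Omc_E\models C\sq D$, let $\Omc_0$ be the normal form of $\Omc_E\cup\{A_0\equiv C,\ B_0\equiv D\}$, where $A_0,B_0$ are unused new names. Let
\begin{equation}\label{eq:sat}
\Omc_{i+1}=\Omc_i\cup\{A\sq B\mid\Omc_S\text{ has a bridge from }(\Amc_{\Omc_i},A)\text{ to }(\Rmc_{\Omc_i},Y_B)\}.
\end{equation}
After at most $|\Nmc|^2$ rounds, the sequence stabilizes at some $\Omc_*$. Answer `yes' iff $\Omc_*\models A_0\sq B_0$. The procedure never consults $\Omc_T$.

\begin{theorem}\label{thm:cons}
Let $\Omc_S$ be an \ALC{} ontology. If $\Omc_E$ is conservative for one approximation of $\Omc_S$, then it is conservative for all of them, and the \EL{} consequences of $\Omc_T\cup\Omc_E$ without auxiliary symbols do not depend on the approximation $\Omc_T$. Extended subsumption with conservative extensions is in 2\Exp, and in \Exp{} for every fixed source.
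\end{theorem}

\paragraph{Definitions.}
If $\Omc_E$ is definitional, then the unfolding of $B$ is the only concept that has to be tried as the end of a bridge to $Y_B$. This saves an exponential.

\begin{theorem}\label{thm:def}
For every scheme, extended subsumption with \ALC{} sources and definitional extensions is \Exp-complete and can be decided in time polynomial in $2^{\|\Omc_S\|}+\|\Omc_E\|+\|C\|+\|D\|$. In particular, it is in \textsc{PTime} for every fixed source.
\end{theorem}

\section{A Scheme with Decidable Extensions}\label{sec:probe}

Theorem~\ref{thm:lower} applies to every scheme, but Theorem~\ref{thm:undec} does not. Take an auxiliary role name $u_C$ for each $\Sigma$-concept $C$. The \emph{probing approximation} $\Opr$ is shown in Figure~\ref{fig:probe}. Its first line gives every element a successor of which only $C$ is known. If an extension forces that successor to satisfy $D$, then $C\sq D$ has become a consequence. The second line feeds such consequences back into the source. In Example~\ref{ex:intro}, $\Opr$ contains $A\sqcap\exists u_{B_1}.B_2\sq B_2$, and so the lost inclusion $A\sq B_2$ is recovered.

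\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\[
\begin{array}{rcll}
\top&\sq&\exists u_C.C\\[1mm]
C\sqcap\exists u_{C_1}.D_1\sqcap\cdots\sqcap\exists u_{C_k}.D_k&\sq&D&
\text{if }\Omc_S\cup\{C_i\sq D_i\mid 1\le i\le k\}\models C\sq D
\end{array}
\]
where $k\ge0$ and $C,D,C_i,D_i$ range over $\Sigma$-concepts.
\end{minipage}}
\caption{The probing approximation $\Opr$.}
\label{fig:probe}
\end{figure}

\begin{theorem}\label{thm:probe}
For \ALC{} sources $\Omc_S$, the following hold.
\begin{enumerate}
\item $\Opr$ is an approximation of $\Omc_S$.
\item For all extensions $\Omc_E$ and \EL{} concepts $C,D$ without auxiliary symbols, $\Opr\cup\Omc_E\models C\sq D$ implies $\Omc_S\cup\Omc_E\models C\sq D$. The converse holds if $\Omc_E$, $C$, and $D$ are over $\Sigma$.
\item For the scheme $\Omc_S\mapsto\Opr$, extended subsumption with arbitrary extensions is 2\Exp-complete.
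\end{enumerate}
\end{theorem}

The decision procedure is that of Section~\ref{sec:cons}, with $\Omc_S\cup\Omc_i^{\mn{sp}}$ in place of $\Omc_S$ in~\eqref{eq:sat}.

\section{Conclusion}

We have determined the cost of building on a complete \EL{} approximation of an \ALC{} ontology. For a fixed source, acyclic definitions of new names can be added at polynomial cost, even when the approximation is infinite. For conservative extensions, approximation raises the worst-case complexity by an exponential. For arbitrary extensions, decidability depends on which approximation is chosen. Completeness alone thus does not determine whether an approximation is suitable for reuse.

One gap remains. For a fixed source and arbitrary extensions, we do not know whether some approximation with the soundness property in Point~2 of Theorem~\ref{thm:probe} always admits reasoning in \Exp. It would also be interesting to study target DLs with $\bot$, role inclusions, or inverse roles, and to find out whether Theorem~\ref{thm:undec} has a counterpart for Horn sources.

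\appendix

\section{Proof of Theorem~\ref{thm:undec}}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Since $\Omc_T\models\Th(\Omc_S)$, it suffices to turn any model $\Imc$ of $\Th(\Omc_S)$ into a model of $\Omc_T$ by reinterpreting the auxiliary names. For each such name $X$, let $X^\Imc$ be the union of all $C^\Imc$ with $C$ a $\Sigma$-concept and $\Omc_T\models C\sq X$.

Let $F\sq G\in\Omc_T$ and $d\in F^\Imc$. Fix a match of $F$ at $d$, and replace each occurrence of an auxiliary name in $F$ by a $\Sigma$-concept that witnesses it at the matched element. This gives a $\Sigma$-concept $F'$ with $d\in F'^\Imc$ and $\Omc_T\models F'\sq F$, and hence $\Omc_T\models F'\sq G$. By flatness, each top-level conjunct $G'$ of $G$ is an auxiliary name or a $\Sigma$-concept. In the first case, $d\in G'^\Imc$ by definition. In the second, $F'\sq G'\in\Th(\Omc_S)$ and again $d\in G'^\Imc$.
\end{proof}

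\begin{proof}[Proof of Lemma~\ref{lem:red}]
`If'. For a word $a_0\cdots a_n$, let
\[
P_i(a_0\cdots a_n)=P_{i,a_0}\sqcap\exists r.(P_{i,a_1}\sqcap\cdots\exists r.P_{i,a_n}),
\]
and define $Q_i(a_0\cdots a_n)$ likewise. Put $a_{-1}=\#$ and $b_p=f(a_{p-1},a_p,a_{p+1})$. We show that
\begin{equation}\label{eq:step}
\Omc_S\models\exists s.Q_i(a_0\cdots a_{n+1})\sq\exists s.P_{1-i}(b_0\cdots b_n).
\end{equation}
In a model of $\Omc_S$, let the left-hand side hold at $d$, witnessed by the $r$-path $d_0,\dots,d_{n+1}$. If $d_p$ satisfies $P_{1-i,b_p}$ for all $p\le n$, we are done. Otherwise, some $d_p$ satisfies $E_{i,a_{p-1}}$ by~\eqref{ci:step}. If $p>0$, then $d_{p-1}$ satisfies $E_{i,a_{p-2}}$ by~\eqref{ci:up}. Continuing in this way, $d_0$ satisfies $E_{i,\#}$. By~\eqref{ci:root}, $d$ has an $s$-successor in $L_{1-i}$, and by~\eqref{ci:full} this successor satisfies $P_{1-i}(b_0\cdots b_n)$.

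It follows by induction on $k$ that $\Th(\Omc_S)\cup\{P\sq Q\}$ entails $C_w\sq\exists s.P_{k\bmod 2}(v)$ for every non-empty prefix $v$ of $c_k$. The base case uses~\eqref{ci:blank}, and the step uses $P\sq Q$ and~\eqref{eq:step}. If $w$ is accepted, we obtain $C_w\sq\exists s.P_{0,h}$.

\smallskip
`Only if'. Let $\Imc$ have the elements $z$, $y$, and $x_{k,p}$ for $k,p\ge0$, with
\begin{align*}
s^\Imc&=\{(z,x_{k,0})\mid k\ge0\},& P^\Imc&=Q^\Imc=\{y\},\\
r^\Imc&=\{(x_{k,p},x_{k,p+1})\mid k,p\ge0\},& K^\Imc&=\{x_{0,p}\mid p\ge|w|\},\\
t_{i,a}^\Imc&=\{(x_{k,p},y)\mid i=k\bmod 2,\ a=c_k(p)\}.
\end{align*}
All other symbols are empty. Then $\Imc$ satisfies $P\sq Q$ and $z\in C_w^\Imc$. Moreover, $z$ satisfies $\exists s.P_{0,h}$ only if $w$ is accepted. It remains to show that $\Imc$ is a model of $\Th(\Omc_S)$.

We extend $\Imc$ in three ways. Each time, we add an element $y'$ that is in $P$ but not in $Q$. With $i=k\bmod 2$, to \emph{write} $b$ at $x_{k,p}$ means to add a $t_{1-i,b}$-edge from $x_{k,p}$ to $y'$, and to \emph{flag} $a$ at $x_{k,p}$ means to add $x_{k,p}$ to $E_{i,a}$.
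\begin{itemize}
\item In $\Jmc_1$, we write every symbol at every $x_{k,p}$.
\item In $\Jmc_2$, we flag every symbol at every $x_{k,p}$. We also add $s$-successors $l_0,l_1$ of $z$, where $l_j$ is in $L_j$, has an $r$-loop, and has a $t_{j,a}$-edge to $y'$ for each $a$.
\item In $\Jmc_3$, at every $x_{k,p}$ we write $c_{k+1}(p)$ and flag all $a\ne c_k(p-1)$.
\end{itemize}
Since $y'$ is not in $Q$, the concepts $Q_{i,a}$ have the same extension in all three as in $\Imc$. Hence all three satisfy~\eqref{ci:step}. They clearly satisfy~\eqref{ci:full} and~\eqref{ci:blank}. CIs~\eqref{ci:up} and~\eqref{ci:root} hold in $\Jmc_2$ by construction, and their left-hand sides are empty in $\Jmc_1$ and $\Jmc_3$. So all three are models of $\Omc_S$.

\smallskip\noindent
\textbf{Claim.} If $d\in\Delta^\Imc$ satisfies a $\Sigma$-concept $F$ in $\Jmc_1$, $\Jmc_2$, and $\Jmc_3$, then $d\in F^\Imc$.

\smallskip\noindent
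The names $E_{i,a}$ and $L_i$ are empty in $\Jmc_1$, so they do not occur in $F$. If $d\ne z$, then the part of $\Jmc_2$ reachable from $d$ differs from that of $\Imc$ only in the names $E_{i,a}$, and we are done. If $d=z$, then every top-level conjunct of $F$ other than $\top$ has the form $\exists s.F'$. In $\Jmc_2$, $F'$ holds at some $x_{k,0}$ or at some $l_j$. In the first case, it holds at $x_{k,0}$ in $\Imc$, as before. In the second case, $F'$ uses only $r$, $P$, and the roles $t_{j,a}$ with $a\in\Gamma$. In $\Jmc_3$, $F'$ holds at some $x_{k,0}$. Let $k'\in\{k,k+1\}$ have parity $j$. The map that sends $x_{k,p}$ to $x_{k',p}$ for all $p$, and both $y$ and $y'$ to $y$, preserves the symbols of $F'$ from $\Jmc_3$ to $\Imc$. Thus $F'$ holds at $x_{k',0}$ in $\Imc$. This proves the claim.

\smallskip
Now let $F_1\sq F_2\in\Th(\Omc_S)$ and $d\in F_1^\Imc$. Then $d$ satisfies $F_1$, and hence $F_2$, in $\Jmc_1$, $\Jmc_2$, and $\Jmc_3$. By the claim, $d\in F_2^\Imc$.
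\end{proof}

Lemmas~\ref{lem:flat} and~\ref{lem:red} give hardness in Theorem~\ref{thm:undec}, with $D=\exists s.P_{0,h}$. The set in the theorem is r.e.\ by Lemma~\ref{lem:flat}, compactness, and the decidability of $\Th(\Omc_S)$.

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Preliminaries}\label{app:plus}

Let $\Amc$ be a $\Sigma$-structure and $\Rmc$ a recognizer. For an interpretation $\Imc$, let $\Imc^+$ be obtained by setting
\[
N_a^{\Imc^+}=\{d\mid(\Amc,a)\preceq(\Imc,d)\},\qquad
Y^{\Imc^+}=\bigcup\{D^\Imc\mid D\text{ a $\Sigma$-concept},\ \Rmc\models D\sq Y\}
\]
for all elements $a$ and states $Y$. Then $\Imc^+$ satisfies $\mn{Gen}(\Amc)$ by the definition of simulations. It also satisfies $\Rmc$. Indeed, let $F\sq Y\in\Rmc$ and $d\in F^{\Imc^+}$. Replacing each occurrence of a state in $F$ by a witnessing concept gives a $\Sigma$-concept $F'$ with $d\in F'^\Imc$ and $\Rmc\models F'\sq Y$.

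\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
If $\Imc$ is a model of $\Omc_T$, then $\Imc^+$ is a model of $\Omc_T\cup\Omc_E$ that agrees with $\Imc$ on $\Sigma$. So $\Omc_E$ is conservative. By induction on $C$, $a\in C^\Amc$ implies $\mn{Gen}(\Amc)\models N_a\sq C$. Thus a bridge yields $\Omc_T\cup\Omc_E\models N_a\sq Y$.

Conversely, assume that there is no bridge. Let $\Phi$ be the set of $\Sigma$-concepts true at $a$ in $\Amc$, and $\Psi$ the set of $\Sigma$-concepts $D$ with $\Rmc\models D\sq Y$. For each $C\in\Phi$, the element $d_C$ of the canonical model of $\Omc_T$ satisfies $C$ and no member of $\Psi$. As $\Phi$ is closed under conjunction, compactness gives an $\omega$-saturated model $\Imc$ of $\Omc_T$ with an element $d$ that satisfies all of $\Phi$ and nothing in $\Psi$. Then $(\Amc,a)\preceq(\Imc,d)$, so $d$ refutes $N_a\sq Y$ in $\Imc^+$.
\end{proof}

An \emph{expansion} of a state $Y$ is a $\Sigma$-concept obtained from $Y$ by repeatedly replacing an occurrence of a state $Y'$ by some $F$ with $F\sq Y'\in\Rmc$. Interpreting each state as the union of its expansions turns the canonical model of the empty ontology into a model of $\Rmc$. So for a $\Sigma$-concept $D$, we have $\Rmc\models D\sq Y$ iff $\emptyset\models D\sq D'$ for some expansion $D'$ of $Y$. We may therefore assume that the concept $D$ in a bridge is an expansion of $Y$. Then both concepts of the bridge use only symbols from $\Amc$ and $\Rmc$. By the next lemma, it is thus enough to construct \ALC{} sources.

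\begin{lemma}\label{lem:elu}
From a finite \ALC{} ontology $\Omc$, one can compute in polynomial time an \ELU{} ontology whose signature contains $\mn{sig}(\Omc)$ and that has the same \EL{} consequences over $\mn{sig}(\Omc)$.
\end{lemma}

\begin{proof}
First proceed as in Section~4 of \citep{HLMW20}. Rewrite $\forall r.C$ as $\neg\exists r.\neg C$. Working from the inside out, replace each $\neg C$ by a fresh name $A$, adding $\top\sq C\sqcup A$ and $C\sqcap A\sq\bot$. The result $\Omc_1$ has the same consequences over $\mn{sig}(\Omc)$. Obtain $\Omc_2$ from $\Omc_1$ by replacing $\bot$ with a fresh name $L$ and adding $\exists r.L\sq L$, $L\sq\exists r.L$, and $L\sq A$ for all $r,A\in\mn{sig}(\Omc_1)$.

Every model of $\Omc_1$ is a model of $\Omc_2$ when $L$ is made empty. Conversely, let $d$ refute an \EL{} inclusion over $\mn{sig}(\Omc)$ in a model of $\Omc_2$. Elements of $L$ satisfy all \EL{} concepts over $\mn{sig}(\Omc)$, so $d$ is not in $L$. Hence no element reachable from $d$ along roles of $\Omc_1$ is in $L$. These elements form a model of $\Omc_1$ in which $d$ refutes the same inclusion.
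\end{proof}

\subsection{Main Proof}

We use alternating Turing machines $M$ with existential, universal, and accepting states. A transition is a tuple $\tau=(q,a,q_\tau,b,m)$: in state $q$ reading $a$, go to state $q_\tau$, write $b$, and move by $m\in\{-1,1\}$. Let $\delta(q,a)$ be the set of transitions for $q$ and $a$. We assume that it is non-empty for universal $q$. Acceptance is witnessed by finite computation trees. With polynomial space such machines capture \Exp, and with exponential space they capture 2\Exp{} \citep{CKS81}.

We use the transitions as role names. The recognizer $\Rmc_M$ consists of
\[
\begin{array}{rcll}
\top&\sq&Y_q&\text{for accepting }q,\\[0.5mm]
\exists\tau.Y_{q_\tau}&\sq&Y_q&\text{for existential $q$, all $a$, and all }\tau\in\delta(q,a),\\[0.5mm]
\bigsqcap_{\tau\in\delta(q,a)}\exists\tau.Y_{q_\tau}&\sq&Y_q&\text{for universal $q$ and all }a.
\end{array}
\]
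Let $w=w_0\cdots w_{|w|-1}$ be an input. Choose the least $n\ge1$ such that $2^n$ exceeds both $|w|$ and the space bound of $M$ on $w$. We may regard the tape as a cycle of $2^n$ cells. A \emph{token} is a pair $(j,c)$ of a number modulo $2^n$ and a tape symbol. It says that the cell $j$ places to the right of the head holds $c$. A \emph{tape} is a set that contains exactly one token for each $j$. Let $S_w$ be the initial tape and $q_0$ the initial state.

Let $\Kmc$ be the interpretation whose elements are the tokens and that has, for each $\tau=(q,a,q_\tau,b,m)$, the $\tau$-edges
\[
(0,a)\to(-m,b)\qquad\text{and}\qquad(j,c)\to(j-m,c)\quad\text{for all $j\ne0$ and all $c$}.
\]
A concept $\exists\tau.D$ holds at all tokens of a tape $S$ iff $\tau$ reads the symbol under the head in $S$ and $D$ holds at all tokens of the tape that results from applying $\tau$. By induction on computation trees and on expansions, $M$ accepts from state $q$ and tape $S$ iff some expansion of $Y_q$ holds at all tokens of $S$. In particular,
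\begin{equation}\label{eq:atm}
M\text{ accepts }w\quad\text{iff}\quad S_w\subseteq D^\Kmc\text{ for some expansion $D$ of }Y_{q_0}.
\end{equation}

\paragraph{Point 1.}
Fix an exponential-space machine $M$ for a 2\Exp-complete language. Then $n$ is polynomial in $|w|$. We use concept names $X_0,\dots,X_{n-1}$ for the bits of $j$, a name $Z_c$ for each tape symbol $c$, and a name $\mn{Init}$. Let $H_j$ be the conjunction of literals saying that the bits spell $j$. Let $F_{m,i}$ be a Boolean combination of $X_0,\dots,X_i$ saying that bit $i$ is $1$ after subtracting $m$. It has polynomial size, since bit $i$ flips iff all lower bits are $0$ (for $m=1$) or all lower bits are $1$ (for $m=-1$). With $\Box$ the blank symbol, the source $\Omc$ consists of
\[
\mn{Init}\sq\bigsqcup_{j<|w|}(H_j\sqcap Z_{w_j})\ \sqcup\ \Big(Z_\Box\sqcap\bigsqcap_{j<|w|}\neg H_j\Big)
\]
and, for all $\tau=(q,a,q_\tau,b,m)$, all $c$, and all $i<n$,
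\[
H_0\sqcap Z_a\sq\exists\tau.Z_b,\quad
\neg H_0\sqcap Z_c\sq\exists\tau.Z_c,\quad
F_{m,i}\sq\forall\tau.X_i,\quad
\neg F_{m,i}\sq\forall\tau.\neg X_i.
\]
In any model of $\Omc$, relating each token $(j,c)$ to the instances of $H_j\sqcap Z_c$ gives a simulation from $\Kmc$, and it relates some token of $S_w$ to each instance of $\mn{Init}$. Conversely, $\Kmc$ becomes a model of $\Omc$ when each token is labeled with its bits and its symbol, and $\mn{Init}$ is interpreted as $S_w$. So for every expansion $D$ of $Y_{q_0}$, we have $\Omc\models\mn{Init}\sq D$ iff $S_w\subseteq D^\Kmc$.

Let $\Amc$ consist of a single element $e$ that is labeled $\mn{Init}$ and has no edges. By~\eqref{eq:atm}, $M$ accepts $w$ iff $\Omc$ has a bridge from $(\Amc,e)$ to $(\Rmc_M,Y_{q_0})$. Neither $\Amc$ nor $\Rmc_M$ depends on $w$. Lemmas~\ref{lem:elu} and~\ref{lem:bridge} now give Point~1.

\paragraph{Point 2.}
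Fix a polynomial-space machine $M$ for an \Exp-complete language. Then $\Kmc$ has size polynomial in $|w|$. The source is the ontology from Example~3 of \citep{HLMW20}, with the transitions added to its signature:
\[
\Omc=\{A_1\sq B\sqcup B_1,\ \ A_2\sq B\sqcup B_2,\ \ \exists r.B_1\sqcap\exists r.B_2\sq\bot\}\cup\{\exists\tau.\top\sq\top\mid\tau\text{ a transition}\}.
\]
For every concept $F$,
\begin{equation}\label{eq:prod}
\Omc\models\exists r.(A_1\sqcap F)\sqcap\exists r.(A_2\sqcap F)\sq\exists r.(B\sqcap F).
\end{equation}
Obtain $\Amc$ from $\Kmc$ by adding a complete binary $r$-tree of depth $n$ with root $e$ whose leaves are the tokens of $S_w$. Label left children with $A_1$ and right children with $A_2$. Let $V_0=Y_{q_0}$, take further states $V_1,\dots,V_n$, and let
\[
\Rmc=\Rmc_M\cup\{\exists r.(B\sqcap V_i)\sq V_{i+1}\mid i<n\}.
\]
The expansions of $V_n$ are the concepts $D^{(n)}$, where $D^{(0)}=D$ is an expansion of $Y_{q_0}$ and $D^{(i+1)}=\exists r.(B\sqcap D^{(i)})$.

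Suppose that $S_w\subseteq D^\Kmc$. Let $C^{(0)}=D$ and $C^{(i+1)}=\exists r.(A_1\sqcap C^{(i)})\sqcap\exists r.(A_2\sqcap C^{(i)})$. Then $C^{(n)}$ holds at $e$, and $\Omc\models C^{(n)}\sq D^{(n)}$ by~\eqref{eq:prod} and induction.

Suppose instead that $D$ fails at some $x\in S_w$. Select one child of each inner node of the tree, in such a way that the selected path from $e$ leads to $x$. Add the selected children to $B$, and add each unselected child labeled $A_i$ to $B_i$. This gives a model of $\Omc$ in which $e$ still satisfies all \EL{} concepts true at $e$ in $\Amc$, but does not satisfy $D^{(n)}$.

By~\eqref{eq:atm}, $M$ accepts $w$ iff $\Omc$ has a bridge from $(\Amc,e)$ to $(\Rmc,V_n)$. As $\Omc$ does not depend on $w$, Lemmas~\ref{lem:elu} and~\ref{lem:bridge} give Point~2. \qed

\section{Proofs of Lemmas~\ref{lem:find}, \ref{lem:split}, and~\ref{lem:amalg}}

\subsection{Finding Bridges}

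Let $\Omc$ and $\Amc$ be as in Lemma~\ref{lem:find}, and read $\forall r.E$ as $\neg\exists r.\neg E$. The \emph{type} of an element of a model of $\Omc$ is the set of concepts in $\mn{sub}(\Omc)$ that it satisfies. The set of all types can be computed in time $2^{O(\|\Omc\|)}$ by type elimination \citep{BHLS17}. Write $t\to_r t'$ if $E\in t'$ implies $\exists r.E\in t$ for all $\exists r.E\in\mn{sub}(\Omc)$.

Add to $\Amc$ an element $*$ without labels and edges. A \emph{realization} of a pair $(a,t)$ is a model $\Imc$ of $\Omc$ with an element $d$ of type $t$ such that $(\Amc,a)\preceq(\Imc,d)$. Let $\mn{Sat}$ be the set of pairs that have a realization. For a $\Sigma$-concept $D$, let $\mn{Ref}(D)$ be the set of pairs that have a realization with $d\notin D^\Imc$.

\begin{lemma}\label{lem:ref}
\leavevmode
\begin{enumerate}
\item There is a $\Sigma$-concept $C$ with $a\in C^\Amc$ and $\Omc\models C\sq D$ iff $\mn{Ref}(D)$ contains no pair of the form $(a,t)$.
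\item $\mn{Sat}$ is the largest set $\Omega$ of pairs such that for all $(a,t)\in\Omega$, $t$ contains the concept names true at $a$, and for each $(a,b)\in r^\Amc$ there is a $(b,t')\in\Omega$ with $t\to_r t'$.
\item $\mn{Ref}(\top)=\emptyset$, $\mn{Ref}(A)=\{(a,t)\in\mn{Sat}\mid A\notin t\}$, and $\mn{Ref}(D_1\sqcap D_2)=\mn{Ref}(D_1)\cup\mn{Ref}(D_2)$.
\item $\mn{Ref}(\exists r.D)$ consists of the pairs $(a,t)\in\mn{Sat}$ such that
\begin{itemize}
\item[(i)] for each $(a,b)\in r^\Amc$, there is a $(b,t')\in\mn{Ref}(D)$ with $t\to_r t'$, and
\item[(ii)] for each $\exists r.E\in t$, there is a $(*,t')\in\mn{Ref}(D)$ with $t\to_r t'$ and $E\in t'$.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
For Point~1, `only if' holds because simulations preserve $C$. If there is no such $C$, then compactness gives an $\omega$-saturated model of $\Omc$ with an element that satisfies all $\Sigma$-concepts true at $a$, but not $D$. With $t$ the type of this element, $(a,t)\in\mn{Ref}(D)$.

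For Point~2, $\mn{Sat}$ clearly has the stated property. Let $\Omega$ have it too. For each $(a,t)\in\Omega$, take a model of $\Omc$ with an element $d_{a,t}$ of type $t$, and form the disjoint union. Add an $r$-edge from $d_{a,t}$ to $d_{b,t'}$ whenever $t\to_r t'$. By induction on subconcepts, no element changes its type, so the result is a model of $\Omc$. The pairs $(a,d_{a,t})$ form a simulation. Thus $\Omega\subseteq\mn{Sat}$.

Point~3 is immediate. In Point~4, the conditions are necessary, as the $r$-successors of $d$ in a realization that refutes $\exists r.D$ provide the required pairs. Conversely, assume that they hold. Take a realization $(\Imc,d)$ of $(a,t)$ and, for each requirement in (i) and (ii), a realization of a suitable pair that refutes $D$. Form the disjoint union and add an element $d'$. Give it the concept names of $d$ and, for all $s\ne r$, the $s$-successors of $d$. Its $r$-successors are the distinguished elements of the realizations chosen for (i) and (ii).

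No edge enters $d'$, so all other elements satisfy the same concepts as before. By (ii) and the definition of $\to_r$, $d'$ satisfies a concept $\exists r.E\in\mn{sub}(\Omc)$ iff it is in $t$. Hence $d'$ has type $t$, and we have a model of $\Omc$. By (i), the union of the given simulations with $\{(a,d')\}$ is a simulation. Finally, no $r$-successor of $d'$ satisfies $D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
We may assume that $Y$ occurs in $\Rmc$. For a $\Sigma$-concept $D$, let $\mn{val}(D)=\{F\in\mn{sub}(\Rmc)\mid\Rmc\models D\sq F\}$. Since $\Rmc$ derives only concept names, $\mn{val}(D)$ is obtained by applying the CIs of $\Rmc$ bottom-up to the tree of $D$. Explicitly, let $\mn{cl}$ close a set, within $\mn{sub}(\Rmc)$, under adding $\top$, forming conjunctions, and applying CIs of $\Rmc$. Then
\begin{align*}
\mn{val}(\top)&=\mn{cl}(\emptyset),&
\mn{val}(D_1\sqcap D_2)&=\mn{cl}(\mn{val}(D_1)\cup\mn{val}(D_2)),\\
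\mn{val}(A)&=\mn{cl}(\{A\}\cap\mn{sub}(\Rmc)),&
\mn{val}(\exists r.D)&=\mn{cl}(\{\exists r.F\in\mn{sub}(\Rmc)\mid F\in\mn{val}(D)\}).
\end{align*}
With Lemma~\ref{lem:ref}, we can therefore compute the set of all pairs $(\mn{Ref}(D),\mn{val}(D))$ with $D$ a $\Sigma$-concept. Start from the pairs for $\top$ and the concept names in $\Sigma$, and close under the operations for $\sqcap$ and for $\exists r$ with $r\in\Sigma$. Each pair is described by polynomially many bits in $\|\Amc\|+\|\Rmc\|+2^{\|\Omc\|}$, which gives the time bound. By Point~1 of Lemma~\ref{lem:ref}, a bridge exists iff some pair has no $(a,t)$ in its first component and has $Y$ in its second.
\end{proof}

\subsection{Splitting an Extension}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\mathcal C$ be the interpretation with domain $\Nmc$ in which $A\in B^{\mathcal C}$ iff $\Omc\models A\sq B$, and $(A,B)\in r^{\mathcal C}$ iff $\Omc\models A\sq\exists r.B$. As $\Omc$ is in normal form, $\mathcal C$ is a model of $\Omc$. Thus $\Omc\models A\sq F$ implies $A\in F^{\mathcal C}$, and the converse holds by induction on the \EL{} concept $F$. Let $\Amc_\Omc$ be the restriction of $\mathcal C$ to the symbols in $\Sigma$. This gives Point~1.

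With $A,A_1,A_2,B$ ranging over $\Nmc$, the recognizer $\Rmc_\Omc$ consists of
\[
\begin{array}{rcll}
A&\sq&Y_A&\text{if }A\in\Sigma\cup\{\top\},\\[0.5mm]
Y_{A_1}\sqcap Y_{A_2}&\sq&Y_B&\text{if }\Omc\models A_1\sqcap A_2\sq B,\\[0.5mm]
\exists r.Y_A&\sq&Y_B&\text{if }r\in\Sigma\text{ and }\Omc\models\exists r.A\sq B.
\end{array}
\]
Let $\Omc^{\mn{sp}}=\mn{Gen}(\Amc_\Omc)\cup\Rmc_\Omc\cup\{Y_A\sq N_A\mid A\in\Nmc\}$. All of this is computable in polynomial time since \EL{} subsumption is tractable \citep{BBL05}.

For `only if' in Point~2, note that replacing each $Y_A$ by $A$ turns $\Rmc_\Omc$ into consequences of $\Omc$. For `if', view $C$ as a tree and let $C_v$ be the concept described by the subtree at node $v$. Obtain $\Jmc$ from the disjoint union of this tree and $\mathcal C$ as follows. Put $v$ into $B$ iff $\Rmc_\Omc\models C_v\sq Y_B$. Then add an $r$-edge from $v$ to $B\in\Nmc$ whenever $\Omc\models A\sq\exists r.B$ for some $A\in\Nmc$ with $v\in A^\Jmc$.

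By the first line of $\Rmc_\Omc$, the root satisfies $C$. We check that tree nodes $v$ satisfy the CIs of $\Omc$. CIs $A_1\sqcap A_2\sq B$ hold by the second line, and CIs $A\sq\exists r.B$ hold by the added edges. Let $\exists r.A\sq B\in\Omc$, and let $v$ have an $r$-successor in $A^\Jmc$. If that successor is a tree node, the third line gives $v\in B^\Jmc$. Otherwise, the edge was added for some $A'$ with $v\in A'^\Jmc$, and $\Omc\models A'\sq\exists r.A$. Then $\Omc\models A'\sq B$, and the second line gives $v\in B^\Jmc$. So $\Jmc$ is a model of $\Omc$, and Point~2 follows.

For `$\supseteq$' in Point~3, we show by induction on $\Sigma$-concepts $D$ that $v\in D^\Jmc$ implies $\Omc^{\mn{sp}}\models C_v\sq D$. For a concept name $B$, use $Y_B\sq N_B\sq B$. The cases of $\top$, conjunctions, and existential restrictions witnessed by a tree edge are immediate. If $D=\exists r.D'$ is witnessed by an edge added for $A$, then $A\in D^{\Amc_\Omc}$, and $\Omc^{\mn{sp}}$ entails $C_v\sq Y_A\sq N_A\sq D$. Applying this to the root, for every $C$, shows that $\Omc^{\mn{sp}}\models\Th(\Omc)$.

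For `$\subseteq$', it suffices to show that for every $\omega$-saturated model $\Imc$ of $\Omc_S\cup\Th(\Omc)$, the interpretation $\Imc^+$ from Appendix~\ref{app:plus} satisfies each $Y_A\sq N_A$. Let $d\in Y_A^{\Imc^+}$. By Point~2, $d$ satisfies a $\Sigma$-concept $C$ with $\Omc\models C\sq A$. By Point~1, $C\sq D\in\Th(\Omc)$ for every $\Sigma$-concept $D$ true at $A$ in $\Amc_\Omc$. So $d$ satisfies all these $D$, and saturation gives $(\Amc_\Omc,A)\preceq(\Imc,d)$.
\end{proof}

\subsection{Combining Models}

\begin{proof}[Proof of Lemma~\ref{lem:amalg}]
Let $\Sigma_\Omc=\Sigma\cup\mn{sig}(\Omc)$ and $\Sigma_\Tmc=\Sigma\cup\mn{sig}(\Tmc)$, so that $\Sigma_\Omc\cap\Sigma_\Tmc=\Sigma$. In this proof, $A,B$ range over $\Nmc$, $C,D$ over $\Sigma$-concepts, and $F,G$ over \EL{} concepts over $\Sigma_\Tmc$. A pair $(\Lambda,\Theta)$ of a subset of $\Nmc$ and a set of concepts $F$ is \emph{coherent} if
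\begin{itemize}
\item[(a)] $\Omc\models\bigsqcap\Lambda\sq B$ implies $B\in\Lambda$;
\item[(b)] $\Tmc\models\bigsqcap\Theta_0\sq F$ for a finite $\Theta_0\subseteq\Theta$ implies $F\in\Theta$;
\item[(c)] $A\in\Lambda$ and $\Omc\models A\sq C$ imply $C\in\Theta$;
\item[(d)] $D\in\Theta$ and $\Omc\models D\sq B$ imply $B\in\Lambda$.
\end{itemize}
Consider the pairs
\begin{align*}
x_A&=(\{B\mid\Omc\models A\sq B\},\ \{G\mid\Omc\models A\sq C\text{ and }\Tmc\models C\sq G\text{ for some }C\}),\\
y_F&=(\{B\mid\Tmc\models F\sq D\text{ and }\Omc\models D\sq B\text{ for some }D\},\ \{G\mid\Tmc\models F\sq G\}).
\end{align*}
Both satisfy (a) and (b), since witnesses can be conjoined. The pair $x_A$ satisfies (c) by definition and (d) by (C2). The pair $y_F$ satisfies (d) by definition and (c) by (C1).

Let $\Imc$ have the coherent pairs as its elements. A concept name holds at $(\Lambda,\Theta)$ if it is in $\Lambda\cup\Theta$. By (c) and (d), $\Lambda$ and $\Theta$ agree on the names in $\Sigma$. So $A\in\Nmc$ holds iff $A\in\Lambda$, and a name from $\Sigma_\Tmc$ holds iff it is in $\Theta$. There is an $r$-edge from $(\Lambda,\Theta)$ to $(\Lambda',\Theta')$ if both of the following hold:
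\begin{itemize}
\item[(E1)] if $r\in\Sigma_\Omc$, $A\in\Lambda'$, and $\Omc\models\exists r.A\sq B$, then $B\in\Lambda$;
\item[(E2)] if $r\in\Sigma_\Tmc$ and $G\in\Theta'$, then $\exists r.G\in\Theta$.
\end{itemize}

If $\exists r.F\in\Theta$, then $(\Lambda,\Theta)$ has an $r$-edge to $y_F$. Here (E2) follows from (b). For (E1), let $r\in\Sigma_\Omc$, so that $r\in\Sigma$. Let $A$ be in the first component of $y_F$ with witness $D$, and let $\Omc\models\exists r.A\sq B$. Then $\exists r.D$ is a $\Sigma$-concept in $\Theta$ with $\Omc\models\exists r.D\sq B$, and (d) gives $B\in\Lambda$. Together with (E2), induction on $F$ now shows that $F$ holds at $(\Lambda,\Theta)$ iff $F\in\Theta$. By (b), $\Imc$ is a model of $\Tmc$.

If $A\sq\exists r.B\in\Omc$ and $A\in\Lambda$, then $(\Lambda,\Theta)$ has an $r$-edge to $x_B$. Here (E1) follows from (a). For (E2), let $r\in\Sigma_\Tmc$, so that $r\in\Sigma$, and let $G$ be in the second component of $x_B$ with witness $C$. Then $\Omc\models A\sq\exists r.C$, so $\exists r.C\in\Theta$ by (c) and $\exists r.G\in\Theta$ by (b). The other CIs of $\Omc$ hold by (a) and (E1).

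Thus $\Imc$ is a model of $\Tmc\cup\Omc$. In it, $x_A$ refutes every $A\sq B$ that does not follow from $\Omc$, and $y_C$ refutes every $C\sq D$ that does not follow from $\Tmc$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:def}}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $\Omc_T$ be any approximation. By Lemma~\ref{lem:split}, \eqref{eq:sat} adds $A\sq B$ iff there are $\Sigma$-concepts $C',D'$ with $\Omc_i\models A\sq C'$, $\Omc_T\models C'\sq D'$, and $\Omc_i\models D'\sq B$. Hence $\Omc_T\cup\Omc_0$ is equivalent to $\Omc_T\cup\Omc_*$, and (C2) holds for $\Tmc=\Omc_T$ and $\Omc=\Omc_*$.

If $\Omc_E$ is conservative for $\Omc_T$, then $\Th(\Omc_*)\subseteq\Th(\Omc_S)$. This inclusion is (C1), so by Lemma~\ref{lem:amalg} it also implies that $\Omc_E$ is conservative for $\Omc_T$. As the inclusion does not mention $\Omc_T$, conservativity does not depend on the approximation. When it holds, Lemma~\ref{lem:amalg} gives
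\[
\Omc_T\cup\Omc_E\models C\sq D\quad\text{iff}\quad\Omc_T\cup\Omc_*\models A_0\sq B_0\quad\text{iff}\quad\Omc_*\models A_0\sq B_0.
\]
The last condition does not mention $\Omc_T$ either. Computing $\Omc_*$ takes polynomially many bridge tests on structures and recognizers of polynomial size. Lemma~\ref{lem:find} thus gives both time bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:def}]
\Exp-hardness holds for the empty extension, since subsumption between concept names in \ELU{} is \Exp-hard \citep{BBL05}.

For the upper bound, first replace each $A\sq F$ in $\Omc_E$ by $A\equiv A'\sqcap F$, where $A'$ is an unused new name. This preserves the consequences in the old symbols. Then $\Omc_0$ is equivalent to an acyclic set of equivalences that define new names. Each $B\in\Nmc$ has an unfolding $U_B$ without defined names such that $\Omc_0\models B\equiv U_B$.

Take the canonical model of $\Omc_T$, make all undefined new symbols empty, and interpret the defined names according to their definitions. The result $\Imc$ is a model of $\Omc_T\cup\Omc_0$, and hence of every $\Omc_i$. In particular, $\Omc_E$ is conservative, and the procedure from Theorem~\ref{thm:cons} is correct.

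Suppose that $\Omc_i\models D'\sq B$ for a $\Sigma$-concept $D'$. Then $d_{D'}\in U_B^\Imc$. So $U_B$ contains no new symbol and $\Omc_T\models D'\sq U_B$, which gives $\Omc_S\models D'\sq U_B$. Also, $\Omc_i\models U_B\sq B$. By Lemma~\ref{lem:split} and Point~1 of Lemma~\ref{lem:ref}, the bridge in~\eqref{eq:sat} therefore exists iff $U_B$ is a $\Sigma$-concept and $\mn{Ref}(U_B)$, taken w.r.t.\ $\Omc_S$ and $\Amc_{\Omc_i}$, contains no pair $(A,t)$.

Both conditions can be evaluated along the acyclic definitions, without writing out $U_B$. By Points~2--4 of Lemma~\ref{lem:ref}, this takes time polynomial in $2^{\|\Omc_S\|}+\|\Omc_0\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:probe}}

Call a set $\Tmc$ of CIs between $\Sigma$-concepts \emph{closed} if $\Th(\Omc_S\cup\Tmc)=\Tmc$. Every set of the form $\Th(\Omc_S\cup\Omc)$ is closed. Let $\Omc$ be a possibly infinite \EL{} ontology without auxiliary symbols.

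\medskip\noindent
\textbf{Claim 1.} $\Th(\Opr\cup\Omc)$ is closed.

\smallskip\noindent
Let a CI $C\sq D$ between $\Sigma$-concepts follow from $\Omc_S$ and this set. By compactness, finitely many members $C_i\sq D_i$ of the set suffice. By the first line of Figure~\ref{fig:probe}, $\Opr\cup\Omc\models\top\sq\exists u_{C_i}.D_i$ for all $i$. The second line then gives $C\sq D$.

\medskip\noindent
\textbf{Claim 2.} If $\Th(\Omc)$ is closed, then $\Opr\cup\Omc$ and $\Omc$ have the same \EL{} consequences without auxiliary symbols.

\smallskip\noindent
In the canonical model of $\Omc$, reinterpret each $u_C$ so that $d_C$ is the only $u_C$-successor of every element. It suffices to show that this gives a model of $\Opr$. The first line of Figure~\ref{fig:probe} clearly holds. Let $d$ satisfy the left-hand side of a CI in the second line. Then $d_{C_i}$ satisfies $D_i$, that is, $C_i\sq D_i\in\Th(\Omc)$ for all $i$. As $\Th(\Omc)$ is closed, it contains $C\sq D$. So $d$ satisfies $D$.

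\paragraph{Points 1 and 2.}
Let $\Omc$ be the set of all \EL{} consequences of $\Omc_S\cup\Omc_E$ without auxiliary symbols. It contains $\Omc_E$, and $\Th(\Omc)=\Th(\Omc_S\cup\Omc_E)$ is closed. Claim~2 gives the implication in Point~2. If $\Omc_E$ is over $\Sigma$, then it is contained in $\Th(\Opr\cup\Omc_E)$, and Claim~1 gives the converse. Point~1 is the case $\Omc_E=\emptyset$.

\paragraph{Point 3.}
Hardness follows from Theorem~\ref{thm:lower}. For the upper bound, define $\Omc_0$ as in Section~\ref{sec:cons} and let
\[
\Omc_{i+1}=\Omc_i\cup\{A\sq B\mid\Omc_S\cup\Omc_i^{\mn{sp}}\text{ has a bridge from }(\Amc_{\Omc_i},A)\text{ to }(\Rmc_{\Omc_i},Y_B)\},
\]
where bridges still consist of $\Sigma$-concepts. The ontologies $\Omc_S\cup\Omc_i^{\mn{sp}}$ have polynomial size. By Lemma~\ref{lem:find}, the limit $\Omc_*$ can be computed in double exponential time.

Let $\Tmc_i=\Th(\Omc_S\cup\Th(\Omc_i))$, and define $\Tmc_*$ likewise. By Lemma~\ref{lem:split}, $A\sq B$ is added to $\Omc_i$ iff there is a CI $C'\sq D'\in\Tmc_i$ with $\Omc_i\models A\sq C'$ and $\Omc_i\models D'\sq B$. If $\Opr\cup\Omc_0$ entails $\Omc_i$, then it entails $\Tmc_i$ by Claim~1, and thus also $\Omc_{i+1}$. By induction, $\Opr\cup\Omc_0$ is equivalent to $\Opr\cup\Tmc_*\cup\Omc_*$.

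The ontologies $\Tmc_*$ and $\Omc_*$ satisfy (C1) by definition, and they satisfy (C2) because the sequence has stabilized. By Lemma~\ref{lem:amalg}, $\Th(\Tmc_*\cup\Omc_*)=\Tmc_*$, which is closed. Claim~2 and Lemma~\ref{lem:amalg} now give
\[
\Opr\cup\Omc_E\models C\sq D\quad\text{iff}\quad\Tmc_*\cup\Omc_*\models A_0\sq B_0\quad\text{iff}\quad\Omc_*\models A_0\sq B_0.
\]
The last condition can be checked in polynomial time. \qed

\end{document}
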